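# Integrative survival analysis with a fixed number of factors: polynomial-time estimation under unrelated predictor covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $J$ populations follow Cox models whose $p\times J$ coefficient matrix has rank at most $r$. We ask whether a polynomial-time method can profit from the low rank when the populations' predictor covariances are unrelated and possibly singular. We show that it can, for every fixed $r$. Separate fits have total standardized model error of order $pJ$. Our estimator has error at most of order $rJ+pJ^{1-1/r}$, up to powers of $r\log(\kappa pJ)$, where $\kappa$ is a crude upper bound on norms and sample sizes. The remaining assumptions concern one population at a time: sub-Gaussian standardized predictors, bounded linear predictors, nondegenerate conditionally independent censoring, and a sample size of order $p$ times a logarithmic factor. No eigenvalue lower bound, overlap, incoherence, signal strength or initial value is needed. The rate is optimal up to logarithms when $r=1$ or $J\ge p^r$. For linear models with Gaussian errors of known variance, the same bound holds for arbitrary design matrices and sample sizes. The estimator prunes a system of determinantal equations and then solves convex programs. Its output need not have rank $r$.

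**Keywords:** Cox proportional hazards model, exterior algebra, integrative survival analysis, multi-task learning, reduced-rank regression, semidefinite programming.

## 1. Introduction

An integrative survival analysis pools several cohorts in the hope of estimating their risk scores better than separate analyses would. The cohorts may have little else in common. In a pan-cancer study, a combination of proteins that varies widely in one tumor type can be almost constant in another. Each cohort then measures its coefficients accurately in some directions and poorly in others, and these directions change from cohort to cohort.

Molstad and Patra (2021) link the cohorts through a few shared factors. In population $j\in[J]=\{1,\dots,J\}$, a subject with predictors $x\in\mathbb R^p$ has hazard
$$h_j(t\mid x)=h_{j0}(t)\exp(x^\top b_j),\qquad \operatorname{rank}(b_1,\dots,b_J)\le r. \tag{1}$$
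Let $n_j$ be the sample size and $\Sigma_j$ the predictor covariance in population $j$. We measure accuracy by the standardized model error
$$\mathrm{ME}(\widehat B)=\sum_{j=1}^J n_j(\widehat b_j-b_j)^\top\Sigma_j(\widehat b_j-b_j).$$
For nonsingular $\Sigma_j$, separate fits have model error of order $pJ$. Model (1), however, has only $r(p+J-r)$ regression parameters.

For fixed $p$ and $J$, Molstad and Patra prove that the rank-constrained maximum partial likelihood estimator is asymptotically at least as efficient as separate fits. Their theorem imposes no relation among the populations beyond (1). It concerns a global maximizer, whereas their convergence result concerns critical points of a penalized criterion. The gap matters. The quadratic version of the problem contains weighted low-rank approximation, which is NP-hard even at rank one (Gillis and Glineur, 2011). Guarantees for computable estimators have instead relied on conditions such as comparability of the $\Sigma_j$.

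We show that a polynomial gain in $J$ is computable without such conditions. For every fixed $r$, we construct a polynomial-time estimator for which, up to logarithmic factors,
$$\mathrm{ME}(\widehat B)/J\ \lesssim\ r+p/J^{1/r}.$$
The assumptions, (A1)–(A4) in Section 4, apply to each population separately. They ask for roughly enough data to fit that population on its own. The result has two ingredients. The first is a denoising theorem for arbitrary population-specific designs (Theorem 1). The second is a construction of almost unbiased Cox estimates from a nearly linear number of subjects, which transfers that theorem to censored data (Theorem 2).

Throughout, $r\le p$ is known, $\kappa\ge3$ is a known upper bound specified below, and
$$L=r\log(\kappa pJ),\qquad R=4rJ+4e\,pJ^{1-1/r},\qquad P=\binom pr .$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|Y\|_{L^t}=(\mathbb E\|Y\|^t)^{1/t}$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The orthogonal projection onto a subspace $E$ is $\Pi_E$. The exterior power $\Lambda^rE$ carries its usual inner product. The compound matrix $X^{[r]}$ maps $u_1\wedge\dots\wedge u_r$ to $Xu_1\wedge\dots\wedge Xu_r$. The constants $C_0,C_1,C_2,C_3$ are absolute and are chosen sufficiently large in that order. Unnumbered constants $c,C$ may change between lines.

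## 2. Methodology

### 2.1 Estimation criterion

We first work with summaries of the data. Put $q=C_0L$ and $m=\lceil C_0L^4\rceil$.

**Condition (S).** The matrices $X_1,\dots,X_J$ are known and have $p$ columns. The matrix $(b_1,\dots,b_J)$ has rank at most $r$, and $\|X_j\|,\|b_j\|\le\kappa$. For each $j$ we observe $m$ replicates $y_j=\mu_j+g_j$, whose common mean satisfies $\|\mu_j-X_jb_j\|^2\le1/p$. The errors are centered and independent across populations and replicates. They satisfy $\|u^\top g_j\|_{L^q}\le1$ for all unit vectors $u$.

Section 3.3 builds such replicates from survival data. The goal is to make $\sum_j\|X_j(\widehat b_j-b_j)\|^2$ small.

We begin by projecting $X_j$ and $y_j$ onto the left singular vectors of $X_j$ with singular value at least $1/\kappa$. This preserves (S) and discards at most $1$ from $\|X_jb_j\|^2$. We may therefore assume that $X_j$ has at most $p$ rows and that
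$$X_jX_j^\top\succeq\kappa^{-2}I. \tag{2}$$

Write $b_j=Uv_j$, where $U$ has orthonormal columns $u_1,\dots,u_r$, and let $\omega=u_1\wedge\dots\wedge u_r\in\mathbb R^P$. Since $X_jb_j$ lies in the column space of $X_jU$,
$$(X_jb_j)\wedge X_j^{[r]}\omega=0. \tag{3}$$
These equations do not involve $v_j$ and are linear in $\omega$. A $k$-dimensional part of each population supplies about $k^r/r!$ equations, and there are about $p^r/r!$ unknowns. The counts balance at $k=p/J^{1/r}$, which suggests our rate.

The count is not a proof, because the equations are noisy and can be arbitrarily ill-conditioned. We therefore do not try to estimate $\omega$. We use (3) to certify that the $\mu_j$ are small on large subspaces, and we estimate $\mu_j$ only on what remains.

For each $j$ we maintain a subspace $E_j$ of undecided directions and a subspace $W_j\subseteq\Lambda^{r+1}E_j$ of equations in use. With $(e_i)$ an orthonormal basis of $E_j$ and $\lambda=(2\kappa p)^{-6r}$, define
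$$F_j(x)\omega=\Pi_{W_j}\big(x\wedge X_j^{[r]}\omega\big),\qquad V_j=\sum_iF_j(e_i)^\top F_j(e_i),\qquad V=\lambda I+\sum_jV_j .$$
Note that $F_j(x)=F_j(\Pi_{E_j}x)$. Put $\widetilde F_j(x)=F_j(x)V^{-1/2}$ and
$$\Phi_j(x,z)=\tfrac12\{\widetilde F_j(x)^\top\widetilde F_j(z)+\widetilde F_j(z)^\top\widetilde F_j(x)\},\qquad H_j(x)=\sum_i\Phi_j(x,e_i)^2 .$$
For a $P\times P$ matrix $\Omega\succeq0$, let $Q_j(\Omega)\succeq0$ be the operator on $E_j$ with $x^\top Q_j(\Omega)x=\langle\Phi_j(x,x),\Omega\rangle$.

From two replicates we form $\widehat M=\sum_j\Phi_j(y_j',y_j'')$. Our criterion is the concave program
$$\text{maximize }\sum_j\log\det\{I+Q_j(\Omega)\}\quad\text{over }\ \Omega\succeq0,\ \ \operatorname{tr}\Omega\le Z,\ \ \langle\widehat M,\Omega\rangle\le\nu Z, \tag{4}$$
with $Z$ and $\nu$ given below. The last constraint makes $\sum_j\mu_j^\top Q_j(\Omega)\mu_j$ small. Directions in which $Q_j(\Omega)$ is large therefore carry little signal.

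### 2.2 Related methods and analyses

With a common design, reduced-rank regression reduces to a singular value decomposition. Bunea, She and Wegkamp (2011) obtain error of order $r(p+J)$ in that setting without conditions on the design. Corollary 1(a) below is a counterpart for population-specific designs.

For multi-task regression, computable estimators have been analyzed by Tripuraneni, Jin and Jordan (2021), Tian, Gu and Feng (2023), Niu et al. (2024), Ding, Du and Fang (2026), and Cai, Chakraborty and Kpotufe (2026). These analyses use isotropic or well-conditioned designs, and most also require every factor to be well represented. Zhang et al. (2024) allow task-specific covariances, given task diversity and a good initial representation. Du et al. (2021) study a global minimizer. Even and Massoulié (2025) treat general convex losses, and their polynomial-time bounds depend on the norms of the coefficients. Kim (2026) removes eigenvalue lower bounds under a different structure, in which most tasks are close to one another. We know of no published polynomial-time guarantee of a polynomial gain over separate fits for rank $r$ and arbitrary designs.

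Several of our tools have precedents. Treating minors as linear unknowns is standard for noiseless MinRank problems (Bardet et al., 2020). Deleting observations of high leverage while tracking a volume follows the outlier removal of Dunagan and Vempala (2004). The objective in (4) is a matrix form of the fair allocation program of Eisenberg and Gale (1959). Kelner et al. (2023) make repeated progress on most of a low-rank matrix while setting the rest aside. The step that gives the exponent $1/r$ is our own: we delete individual *equations* in $\Lambda^{r+1}E_j$, and then bound the undecided dimension by counting the deletions.

For the survival part we use the paired comparisons of Holt and Prentice (1974). We remove bias by a Taylor expansion over independent subsamples, an idea used by Koltchinskii and Li (2023) and related to the higher-order orthogonalization of Bonhomme, Jochmans and Weidner (2024).

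## 3. Computation

### 3.1 Halving the undecided dimension

Algorithm 1 acts on a set $\mathcal A$ of $a$ populations, and its sums over $j$ run over $\mathcal A$. Let $T$ be the least integer with $2^T>2^rpJ\kappa^{2r}/\lambda$, so that $T\le CL$. Given a dimension bound $k$ and a signal bound $S$, set
$$\theta=\frac{4PT}{a}\Big(\frac{4r}{k}\Big)^{r+1},\quad s=\frac{16TS}{a},\quad \varrho^2=(s+1)\theta+k^2\theta^2,\quad \nu=C_2L^2\varrho+\frac4k,\quad Z=16ka .$$

> **Algorithm 1.** *Inputs:* a real $k\le p$ with $ka>R$; subspaces $E_j$, $j\in\mathcal A$, of dimension at most $k$; and $S>0$.
>
> Set $W_j=\Lambda^{r+1}E_j$. Perform $T$ rounds, each with three new replicates $y,y',y''$.
>
> 1. **Prune.** While some $W_j$ contains a unit vector $w$ with $\sum_i\|\widetilde F_j(e_i)^\top w\|^2>\theta$, replace $W_j$ by $W_j\cap w^\perp$ and recompute $V$. Then hold $V$ fixed for the rest of the round.
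> 2. **Screen.** Find $c_j\in[0,1]$, with $c_j=0$ whenever $\|\Pi_{E_j}y_j\|>\sqrt s+3\sqrt k$, such that $\sum_j(1-c_j)\le a/(8T)$ and $\sum_jc_jH_j(y_j)\preceq C_1L\varrho^2I$. If $c_j<1/2$, *set aside* population $j$ by putting $W_j=\{0\}$.
> 3. **Fit.** Find a feasible $\Omega$ whose objective in (4) is within $2^{-11}$ of the maximum.
> 4. **Shrink.** Replace $E_j$ by the span of the eigenvectors of $Q_j(\Omega)$ with eigenvalue at most $1$. Then replace $W_j$ by $W_j\cap\Lambda^{r+1}E_j$.

**Proposition 1.** *Assume (S) and (2). Let the inputs be fixed, with $\sum_{j\in\mathcal A}\|\Pi_{E_j}\mu_j\|^2\le S$. With probability at least $1-6TJe^{-q/2}$, every screening step is feasible, and the outputs $E_j^{\rm out}\subseteq E_j$ satisfy*
$$\#\{j:\dim E^{\rm out}_j>k/2\}\le a/2,\qquad \sum_j\|(\Pi_{E_j}-\Pi_{E^{\rm out}_j})\mu_j\|^2\le CL^5(\sqrt{RS}+R).$$

The proof is in Appendix A.

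### 3.2 The estimator

Algorithm 2 maintains subspaces $G_j$ on which $\mu_j$ will be estimated by zero. Each pass halves a bound on the signal they contain.

> **Algorithm 2.** Let each $G_j$ be the whole space, and set $S=4\kappa^4J$.
>
> 1. While $S>C_3L^{14}R$, make the following pass.
>    - Set $E_j=G_j$ for all $j$.
>    - For $k=p,p/2,p/4,\dots$ with $k\ge1$, apply Algorithm 1 repeatedly to the current set $\mathcal A=\{j:k/2<\dim E_j\le k\}$, until $k|\mathcal A|\le R$.
>    - Replace $G_j$ by $G_j\cap E_j^\perp$, and $S$ by $S/2$.
> 2. Using a new replicate, return $\widehat b_j=X_j^+(I-\Pi_{G_j})y_j$.

If a screening step is infeasible, or a call fails to halve $\mathcal A$, we return zero. There are at most $CL$ passes and $CL^2$ calls per pass, so $m$ replicates suffice.

### 3.3 Replicates from survival data

Fix a population and split its subjects into disjoint pairs. For a pair with predictors $x,x'$, let $\xi=1$ if the first subject is observed to fail while the second is at risk. Let $\xi=-1$ in the reverse case, and $\xi=0$ otherwise. Put $w=\xi(x-x')/2$. Appendix C shows that $\mathbb E\{w\exp(-b_j^\top w)\}=0$.

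Let $D=\lceil\log_2(n_jp)\rceil$, and form $mD+2$ blocks of $N=\lfloor n_j/(2mD+4)\rfloor$ pairs. Let $b_0$ minimize the average of $\exp(-b^\top w)$ over one block. Let $\widehat A$ be the average of $ww^\top\exp(-b_0^\top w)$ over another.

Each replicate uses $D$ further blocks. With $\mathbb E_i$ denoting the average over the $i$th of these, define for $l\ge0$
$$\widehat\Psi^{(i)}_l[z_1,\dots,z_l]=\mathbf 1(l=1)\,z_1+\frac1{l!}\,\widehat A^{+}\,\mathbb E_i\Big\{w\,e^{-b_0^\top w}\prod_{h=1}^l(-w^\top z_h)\Big\}.$$
Given a rooted ordered tree $\tau$, number its $|\tau|$ nodes so that parents precede children. Evaluate the tree from the leaves upward: if node $i$ has $l$ children, it applies $\widehat\Psi_l^{(i)}$ to their values. Call the value at the root $\widehat\Psi_\tau$. The design and the replicate are
$$X_j=c_K\,N^{1/2}q^{-5/2}\widehat A^{1/2},\qquad y_j=X_j\Big(b_0+\sum_{|\tau|\le D}\widehat\Psi_\tau\Big), \tag{5}$$
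where $c_K>0$ is small and depends only on the constant $K$ of Section 4.

### 3.4 Implementation details

We count real arithmetic operations and treat eigendecompositions as exact. A call to Algorithm 1 prunes at most $Jp^{r+1}$ vectors. Screening and fitting are convex programs of size polynomial in $p^r$ and $J$. On the event of Proposition 1, the screening inequalities can be met with a factor of two to spare, and fitting needs only constant accuracy. Both can therefore be carried out by the ellipsoid method.

Algorithm 2 thus takes $(p^rJ\log\kappa)^{O(1)}$ operations after the initial singular value decompositions. The sum in (5) has at most $4^D\le4(n_jp)^2$ terms.

## 4. Statistical properties

Our first theorem places no restriction on how the designs relate to one another or to the coefficients.

**Theorem 1.** *Under (S), with probability at least $1-(\kappa pJ)^{-1}$, Algorithm 2 satisfies*
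$$\sum_{j=1}^J\|X_j(\widehat b_j-b_j)\|^2\le CL^{14}\big(rJ+pJ^{1-1/r}\big),$$
*where $C$ is an absolute constant.*

For the Cox model, let all subjects be independent, and identically distributed within each population. Let censoring be independent of survival given the predictors. For a known $K\ge1$, assume the following in each population $j$, where $x,x'$ are the predictors of two independent subjects.

- **(A1)** $\mathbb E\exp\{u^\top(x-\mathbb Ex)\}\le\exp(Ku^\top\Sigma_ju)$ for all $u$.
- **(A2)** $|b_j^\top(x-x')|\le K$ almost surely.
- **(A3)** $\Pr(\xi\ne0\mid x,x')\ge1/K$ almost surely.
- **(A4)** $\|\Sigma_j\|,\|b_j\|,n_j\le\kappa$, $\Sigma_j\neq0$, and $n_j\ge C_KL^{10}\operatorname{rank}(\Sigma_j)$, where $C_K$ is a large constant depending only on $K$.

The covariances, baseline hazards and censoring laws are unknown, and they may differ freely among populations.

**Theorem 2.** *Assume (1) and (A1)–(A4), and apply Algorithm 2 to the replicates (5). The running time is polynomial in $p^r$, $\sum_jn_j$ and $\log\kappa$. With probability at least $1-2(\kappa pJ)^{-1}$,*
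$$\mathrm{ME}(\widehat B)\le C'_KL^{24}\big(rJ+pJ^{1-1/r}\big),$$
*where $C'_K$ depends only on $K$.*

No estimator can achieve a smaller order than $p+J$. Indeed, the rank-one submodels $b_1=\dots=b_J$ and $b_j=(v_j,0,\dots,0)^\top$ are regular models with $p$ and $J$ parameters, to which the local asymptotic minimax bound applies. For fixed $r$, Theorem 2 is therefore optimal up to powers of $L$ when $r=1$ or $J\ge p^r$.

In the linear model, the lower bound on sample sizes can be dropped.

**Corollary 1.** *Let the responses in population $j$ be $Y=x^\top b_j+\epsilon$, with independent standard normal errors. Suppose that $\operatorname{rank}(b_1,\dots,b_J)\le r$ and $\|b_j\|\le\kappa$. For fixed $r$, the following are achievable in polynomial time.*

*(a) For arbitrary fixed design matrices with $\|X_j\|\le\kappa$, with probability at least $1-(\kappa pJ)^{-1}$,*
$$\sum_j\|X_j(\widehat b_j-b_j)\|^2\le CL^{19}\big(rJ+pJ^{1-1/r}\big).$$

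*(b) Let each population supply $n\le\kappa$ independent observations. Let its predictor law be arbitrary, subject to $\|x\|^2\le\kappa$ and $|x^\top b_j|\le1$. Then there are randomized predictors $\widehat f_j$ such that, for new draws $x_j$,*
$$\frac1J\sum_j\mathbb E\{\widehat f_j(x_j)-x_j^\top b_j\}^2\le CL^{27}\,\frac{r+p/J^{1/r}}{n}.$$

The proofs are in Appendices B–D.

## 5. Discussion

A fixed number of shared factors yields a computable polynomial gain over separate fits, however different the predictor covariances are. The result concerns rates. The logarithmic factors are large and the running time is exponential in $r$, so we do not propose Algorithm 2 for routine use. The method estimates risk scores rather than factors, which need not be identifiable under our assumptions. It also relies on the rank constraint being essentially exact, and it does not exploit sparsity.

Two questions are not settled here. First, we prove no computational lower bound. For $r\ge2$ and $J<p^r$, our bound can exceed the parameter count by a polynomial factor. Second, Theorem 2 does not cover populations with fewer subjects than $\operatorname{rank}(\Sigma_j)$. The linear results reach that regime by using the known error distribution, which has no evident counterpart under an unspecified baseline hazard.

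## Appendix A. Proof of Proposition 1

We use Theorem A.1 of Chen, Gittens and Tropp (2012), together with symmetrization. For independent random symmetric $P\times P$ matrices $Y_j$ and $t\ge2\log(3P)$,
$$\Big\|\sum_jY_j\Big\|_{L^t}\le C\Big\|\sum_j\mathbb EY_j\Big\|+Ct\,\big\|\max_j\|Y_j\|\big\|_{L^t}\quad\text{if all }Y_j\succeq0, \tag{6}$$
$$\Big\|\sum_jY_j\Big\|_{L^t}\le C\sqrt t\,\Big\|\sum_j\mathbb EY_j^2\Big\|^{1/2}+Ct\,\big\|\max_j\|Y_j\|\big\|_{L^t}\quad\text{if all }\mathbb EY_j=0. \tag{7}$$
We take $t=q/2$ or $t=q$, so the maximum over $j$ costs a factor $J^{1/t}\le e$. By Markov's inequality, a variable exceeds $e$ times its $L^t$ norm with probability at most $e^{-t}$.

**Step 1: the size of $\theta$.** Put $\Theta=ak^2\theta$. Since $P\le(ep/r)^r$, we have $\Theta\le16rT\,k(4ep/k)^r$. This bound is nonincreasing in $k$, and $k>R/J\ge4epJ^{-1/r}$. Hence
$$\Theta\le16rTR\le CL^2R,\qquad k\theta=\Theta/(ka)\le CL^2. \tag{8}$$

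**Step 2: consequences of pruning.** Fix a round and condition on the earlier ones. In Steps 2 and 3, all vectors are understood to be projected onto $E_j$. Put $\widetilde V_j=V^{-1/2}V_jV^{-1/2}$, so that $\sum_j\widetilde V_j\preceq I$.

After pruning, $\sum_i\widetilde F_j(e_i)\widetilde F_j(e_i)^\top\preceq\theta I$. Neither this sum nor $\widetilde V_j$ depends on the basis. Choosing $e_1$ parallel to $x$ gives
$$\widetilde F_j(x)\widetilde F_j(x)^\top\preceq\theta\|x\|^2I,\qquad\widetilde F_j(x)^\top\widetilde F_j(x)\preceq\|x\|^2\widetilde V_j .$$
In particular, $\|\widetilde V_j\|\le k\theta$ and $\|\Phi_j(x,z)\|\le\theta\|x\|\|z\|$.

Every square matrix $Y$ satisfies $\{(Y+Y^\top)/2\}^2\preceq(YY^\top+Y^\top Y)/2$. Apply this with $Y=\widetilde F_j(x)^\top\widetilde F_j(e_i)$ and sum over $i$ to obtain
$$H_j(x)\preceq\theta\|x\|^2\widetilde V_j. \tag{9}$$
If we also sum over $x=e_h$, the two terms coincide after exchanging $i$ and $h$. Thus
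$$\sum_hH_j(e_h)\preceq\sum_{h,i}\widetilde F_j(e_h)^\top\widetilde F_j(e_i)\widetilde F_j(e_i)^\top\widetilde F_j(e_h)\preceq\theta\widetilde V_j. \tag{10}$$
We also have $H_j(x\pm z)\preceq2H_j(x)+2H_j(z)$.

**Step 3: noise.** Condition (S) gives $\operatorname{cov}(g_j)\preceq I$ and $\|g_j\|_{L^q}\le\sqrt k$. Expanding in an eigenbasis of the covariance shows that
$$\mathbb EH_j(g_j)\preceq\sum_hH_j(e_h),\qquad\mathbb E\,\Phi_j(x,g_j)^2\preceq H_j(x).$$
By (9), $\|H_j(g_j)\|\le k\theta^2\|g_j\|^2$. So (6) and (10) imply that, except with probability $2Je^{-q/2}$,
$$\max_j\|g_j\|\le3\sqrt k,\qquad\Big\|\sum_jH_j(g_j)\Big\|\le CL(\theta+k^2\theta^2)\le CL\varrho^2. \tag{11}$$
The same holds for $g'$. Assume both events.

The choice $c_j=\mathbf 1(\|\mu_j\|^2\le s)$ has at most $S/s=a/(16T)$ zeros, and it vanishes wherever required. By (9) and (11), it gives $\sum_jc_jH_j(y_j)\preceq(2s\theta+CL\varrho^2)I$. Screening is therefore feasible, with a factor of two to spare.

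Any feasible choice sets aside at most $a/(4T)$ populations. Until the end of the round, sums and maxima refer to the others. They satisfy $\sum_jH_j(y_j)\preceq2C_1L\varrho^2I$. Together with (11), this gives, both for $x_j=\mu_j$ and for $x_j=y_j'$,
$$\Big\|\sum_jH_j(x_j)\Big\|\le CL\varrho^2,\qquad\max_j\|x_j\|\le\sqrt s+9\sqrt k .$$
Let $M=\sum_j\Phi_j(\mu_j,\mu_j)$. Then
$$\widehat M-M=\sum_j\Phi_j(\mu_j,g_j')+\sum_j\Phi_j(y_j',g_j'').$$
Apply (7) to the first sum given $y$, and to the second given $y$ and $y'$. Except with probability $2e^{-q}$,
$$\|\widehat M-M\|\le CL\varrho+CL\theta(\sqrt{sk}+k)\le C_2L^2\varrho . \tag{12}$$
The last inequality uses $\theta\sqrt{sk}=\sqrt{s\theta}\sqrt{k\theta}$ and (8). Over $T$ rounds, the exceptional events have probability at most $6TJe^{-q/2}$. We now exclude them.

**Step 4: a feasible matrix.** Let $\Gamma$ be a $p\times r$ matrix of independent random signs, used only in the analysis. Put $\eta=\kappa^{-2}p^{-3/2}$. Let $\omega_\Gamma$ be the wedge product of the columns of $U+\eta\Gamma$, and let $\Omega_*=\mathbb E_\Gamma\,\omega_\Gamma\omega_\Gamma^\top$.

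In the multilinear expansion of $\omega_\Gamma$, the term containing all $r$ columns of $\Gamma$ is uncorrelated with the other terms. Its coordinates are $\eta^r$ times the maximal minors of $\Gamma$, so its second moment matrix is $r!\,\eta^{2r}I$. Using Hadamard's inequality for the trace, we obtain
$$\Omega_*\succeq\eta^{2r}I,\qquad\operatorname{tr}\Omega_*\le(1+\eta^2p)^r\le2^r. \tag{13}$$

Write $\mu_j=X_j(U+\eta\Gamma)v_j+\beta_j$. Then $\|\beta_j\|\le p^{-1/2}+\kappa^2\eta p\le2/\sqrt k$. As in (3), $F_j(\mu_j)\omega_\Gamma=F_j(\beta_j)\omega_\Gamma$. Therefore $\|F_j(\mu_j)\omega_\Gamma\|^2\le(4/k)\,\omega_\Gamma^\top V_j\omega_\Gamma$. It follows that
$$\Omega'=Z\,V^{1/2}\Omega_*V^{1/2}/\langle V,\Omega_*\rangle$$
has trace $Z$ and satisfies $\langle M,\Omega'\rangle\le4Z/k$. By (12), $\Omega'$ is feasible for (4).

**Step 5: all equations are used up.** Define the potential $\phi=\sum_j\langle V_j,\Omega_*\rangle$. It never increases, because the $W_j$ only shrink. Since $V_j\preceq p\kappa^{2r}I$, it starts below $2^T\lambda$.

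If $W_j\ne\{0\}$, then (2) gives
$$\operatorname{tr}V_j\ge\kappa^{-2r}\sum_i\|\Pi_{W_j}(e_i\wedge\cdot)\|_F^2=\kappa^{-2r}(r+1)\dim W_j\ge\kappa^{-2r}.$$
By (13), as long as some $W_j$ is nonzero,
$$\phi\ge(\eta/\kappa)^{2r}\ge2^r\lambda\ge\lambda\operatorname{tr}\Omega_*. \tag{14}$$
Thus, just after pruning, either $\phi=0$ or $\langle V,\Omega_*\rangle\le2\phi$.

Let $\psi(t)$ be the objective in (4) at $\Omega+t(\Omega'-\Omega)$, for $t\in[0,1]$. Every feasible point has $\sum_j\operatorname{tr}Q_j\le Z$, so
$$\psi''(t)\ge-\sum_j\|Q_j(\Omega')-Q_j(\Omega)\|_F^2\ge-4Z^2 .$$
If $\psi'(0)>Z/16$, the step $t=1/(64Z)$ would improve the objective by more than $2^{-11}$. Hence $\psi'(0)\le Z/16$, which implies
$$\sum_j\operatorname{tr}\big[\{I+Q_j(\Omega)\}^{-1}Q_j(\Omega')\big]\le Z/16+ka=Z/8 .$$

Let $E_j'$ be the subspace chosen in the shrinking step. On $E_j$ we have $\Pi_{E_j'}\preceq2\{I+Q_j(\Omega)\}^{-1}$. The new $V_j$ is a sum over a basis of $E_j'$, and the new $W_j$ is contained in the old one. The new potential is therefore at most
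$$\frac{\langle V,\Omega_*\rangle}{Z}\sum_j\operatorname{tr}\{\Pi_{E_j'}Q_j(\Omega')\}\le\frac{\langle V,\Omega_*\rangle}4 .$$
So every round at least halves $\phi$. After $T$ rounds $\phi<\lambda$, and (14) forces $W_j=\{0\}$ for every $j\in\mathcal A$.

**Step 6: counting.** Pruning a vector replaces $V$ by $V^{1/2}(I-\Delta)V^{1/2}$, where $\Delta\succeq0$ and $\operatorname{tr}\Delta>\theta$. This lowers $\log\det V$ by more than $\theta$. The other steps do not increase $V$, and $\lambda I\preceq V\preceq2^T\lambda I$ throughout. At most $PT/\theta$ vectors are therefore pruned in the whole call.

If $j$ is never set aside, then $W_j$ always equals the intersection of $\Lambda^{r+1}E_j$ with the orthogonal complements of the vectors pruned from it. Since $W_j=\{0\}$ at the end, at least $\binom{\dim E_j^{\rm out}}{r+1}$ vectors were pruned from it. If $\dim E_j^{\rm out}>k/2$, then, because $k>4r$, this number is at least $(k/4r)^{r+1}$.

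By the choice of $\theta$, there are at most $a/4$ such populations. At most $a/4$ others are set aside. This proves the first assertion.

**Step 7: discarded signal.** In each round, (12) and the feasibility of $\Omega$ give
$$\sum_j\|(\Pi_{E_j}-\Pi_{E_j'})\mu_j\|^2\le\sum_j\mu_j^\top Q_j(\Omega)\mu_j=\langle M,\Omega\rangle\le2\nu Z\le CL^2ka\varrho+Ca .$$
By (8) and $a\le R$,
$$(ka\varrho)^2=\Theta(16TS+a+\Theta)\le CL^4(RS+R^2).$$
The subspaces discarded in different rounds are orthogonal. Summing over the $T\le CL$ rounds proves the second assertion. ∎

## Appendix B. Proof of Theorem 1

We claim that $\sum_j\|\Pi_{G_j}\mu_j\|^2\le S$ holds initially and after every pass. It holds initially because $\|\mu_j\|\le2\kappa^2$.

Within a pass, $E_j\subseteq G_j$. Proposition 1 therefore applies to each call, conditionally on the earlier replicates. Each call at least halves $|\mathcal A|$, so a pass makes at most $\log_2(2p)\log_2(2J)\le CL^2$ calls.

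The new $G_j$ is the orthogonal sum of the subspaces discarded during the pass. The total signal in the new subspaces is thus at most $CL^7(\sqrt{RS}+R)$. This is at most $S/2$ when $S>C_3L^{14}R$, which proves the claim.

At the end of a pass, each value of $k$ accounts for total dimension at most $R$, so $\sum_j\dim E_j\le R\log_2(2p)$. After all passes, $\sum_j\dim G_j^\perp\le CL^2R$. By (S) and Markov's inequality, the last replicate satisfies $\sum_j\|(I-\Pi_{G_j})g_j\|^2\le CL^2R$, except with probability $e^{-q/2}$.

Allowing for the initial projection, the total error is at most
$$J+3\sum_j\Big\{\|\Pi_{G_j}\mu_j\|^2+\|(I-\Pi_{G_j})g_j\|^2+1/p\Big\}\le CL^{14}R .$$
The failure probability is at most $CL^4Je^{-q/2}$. For large $C_0$, this is at most $e^{-L}\le(\kappa pJ)^{-1}$. ∎

## Appendix C. Proof of Theorem 2

We verify (S), conditionally on the two preliminary blocks of each population. Constants may depend on $K$.

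Fix a population, write $b=b_j$, and let $d=\operatorname{rank}(\Sigma_j)$. The vector $w$ lies in the range of $\Sigma_j$, and the construction is linearly equivariant on that range. In Steps 1–4 we may thus work in $\mathbb R^d$ with $\Sigma_j=I$. Put $\varepsilon=c_1/q$, with $c_1$ small. By (A4), $N\ge Cdq^5$ with $C$ as large as needed. Hence $q^{3/2}\sqrt{d/N}$ is as small a multiple of $\varepsilon$ as needed.

**Step 1: the estimating equation.** Let $\pi(t\mid x)$ be the probability of being at risk at time $t$. Conditionally independent censoring gives
$$\Pr(\xi=1\mid x,x')=e^{b^\top x}\int h_{j0}(t)\pi(t\mid x)\pi(t\mid x')\,dt .$$
The same formula holds for $\xi=-1$, with $e^{b^\top x'}$ in front. It follows that $\mathbb E(we^{-b^\top w}\mid x,x')=0$.

By (A1)–(A3), $w$ is sub-Gaussian, $|b^\top w|\le K/2$, and $\mathbb Eww^\top\succeq I/(2K)$. So $b$ is the unique stationary point of the strictly convex function $f(\beta)=\mathbb Ee^{-\beta^\top w}$, and $cI\preceq\nabla^2f(b)\preceq CI$.

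**Step 2: the preliminary estimates.** Each event in this step fails with probability at most $e^{-q}$.

The Paley–Zygmund inequality gives $\Pr(|u^\top w|\ge c)\ge2c$ for all unit vectors $u$. Slabs in $\mathbb R^d$ have VC dimension $O(d)$. So in the first block, for every $u$, a fraction at least $c$ of the pairs satisfy $|u^\top w|\ge c$.

Let $\widehat f$ be the empirical version of $f$ in that block. Since $e^{-t}-1+t\ge\min(t^2,1)/3$,
$$\widehat f(b+\delta)-\widehat f(b)\ge\nabla\widehat f(b)^\top\delta+c\|\delta\|^2\qquad(\|\delta\|\le1).$$
The gradient is an average of centered sub-Gaussian vectors, so its norm is at most $C\sqrt{dq/N}$. By convexity, $\|b_0-b\|\le C\sqrt{dq/N}\le\varepsilon$.

In the second block, $|(b_0-b)^\top w|\le C\sqrt q\,\|b_0-b\|$ for all $N\le\kappa$ pairs. The sample second moment matrix of the sub-Gaussian vectors $we^{-b^\top w/2}$ is within $C\sqrt{(d+q)/N}$ of $\nabla^2f(b)$ (Vershynin, 2018, Theorem 4.6.1). Also, $\|\nabla^2f(b_0)-\nabla^2f(b)\|\le C\|b_0-b\|$. Hence
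$$\|\widehat A-\nabla^2f(b_0)\|\le\varepsilon,\qquad cI\preceq\widehat A\preceq CI .$$
We condition on these events.

**Step 3: one node.** Let $\Psi_l=\mathbb E\widehat\Psi_l^{(i)}$. Then $\Psi_0=-\widehat A^{-1}\nabla f(b_0)$ and $\Psi_1=I-\widehat A^{-1}\nabla^2f(b_0)$. Both have norm at most $C\varepsilon$. For $l\ge2$, Hölder's inequality gives $\|\Psi_l\|\le(C\sqrt{l+1})^{l+1}/l!\le C$.

Since $q\varepsilon^2\le1$, we have $\|e^{-b_0^\top w}\|_{L^{2q}}\le C$. For unit vectors $u,z_1,\dots,z_l$, Hölder's inequality then gives
$$\Big\|\frac{u^\top\widehat A^{-1}w\,e^{-b_0^\top w}}{l!}\prod_hw^\top z_h\Big\|_{L^q}\le\frac{\{C\sqrt{q(l+1)}\}^{l+1}}{l!}\le(C\sqrt q)^{l+1}.$$
By the Marcinkiewicz–Zygmund inequality, for unit $u$ and arbitrary fixed $z_h$,
$$\big\|u^\top(\widehat\Psi^{(i)}_l-\Psi_l)[z_1,\dots,z_l]\big\|_{L^q}\le N^{-1/2}(C\sqrt q)^{l+2}\prod_h\|z_h\|. \tag{15}$$
The Euclidean norm of this difference obeys the same bound with an extra factor $\sqrt d$. Consequently, $\Psi_l[z_1,\dots,z_l]$ and $\widehat\Psi_l^{(i)}[z_1,\dots,z_l]$ both have $L^q$ norm at most $\gamma_l\prod_h\|z_h\|$, where
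$$\gamma_0=\gamma_1=C\varepsilon,\qquad\gamma_l=(C\sqrt q)^l\quad(l\ge2).$$
Taking these constants large, the coefficient in (15) is at most $CN^{-1/2}q^{5/2}\gamma_l$ for every $l$.

**Step 4: trees.** Let $\gamma_\tau$ be the product of the $\gamma_l$ over the nodes of $\tau$. Suppose that $\tau$ has $l_0$ leaves and $l_1$ nodes with one child. The remaining nodes number at most $l_0-1$ and have at most $2(l_0-1)$ children in total. In particular, $l_0+l_1\ge|\tau|/2$. For small $c_1$,
$$\gamma_\tau\le(Cq\varepsilon)^{l_0+l_1}\le16^{-|\tau|}.$$
There are at most $4^t$ rooted ordered trees with $t$ nodes.

*Bias.* Different nodes use independent blocks. So $\mathbb E\widehat\Psi_\tau=\Psi_\tau$, the value of $\tau$ computed with the $\Psi_l$, and $\|\Psi_\tau\|\le\gamma_\tau$. The sum $\delta=\sum_\tau\Psi_\tau$ over all trees converges absolutely. Grouping the trees by the number of children of the root gives
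$$\delta=\sum_{l\ge0}\Psi_l[\delta,\dots,\delta]=\delta-\widehat A^{-1}\nabla f(b_0+\delta).$$
By Step 1, $b_0+\delta=b$. Thus $\bar b=b_0+\sum_{|\tau|\le D}\widehat\Psi_\tau$ satisfies $\|\mathbb E\bar b-b\|\le4^{-D}$.

*Moments.* By independence and induction, any subtree, with either $\Psi_l$ or $\widehat\Psi_l$ at each node, has $L^q$ norm at most the product of its $\gamma_l$.

Replace $\widehat\Psi$ by $\Psi$ one node at a time, in numerical order. This expresses $u^\top(\widehat\Psi_\tau-\Psi_\tau)$ as a sum of $|\tau|$ differences. In the $i$th difference, every ancestor of node $i$ uses $\Psi$. The difference therefore equals $\tilde u^\top(\widehat\Psi_l^{(i)}-\Psi_l)[z_1,\dots,z_l]$, where $\tilde u$ and the $z_h$ do not depend on block $i$.

The product $\|\tilde u\|\prod_h\|z_h\|$ is bounded by the norms of the ancestors' maps times the norms of the values of disjoint, independent subtrees. By (15), the difference has $L^q$ norm at most $CN^{-1/2}q^{5/2}\gamma_\tau$. Summing over nodes and trees,
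$$\|u^\top(\bar b-\mathbb E\bar b)\|_{L^q}\le CN^{-1/2}q^{5/2}\sum_{t\ge1}t\,4^{-t}\le CN^{-1/2}q^{5/2}.$$

**Step 5: conclusion.** In the original coordinates, $c\Sigma_j\preceq\widehat A\preceq C\Sigma_j$. For small $c_K$, the replicates (5) satisfy the moment bound in (S), their bias is at most $N^{1/2}4^{-D}\le p^{-1/2}$, and $\|X_j\|\le\kappa$. They are conditionally independent and have a common mean. Thus (S) holds.

Since $n_j/N\le CL^5$, we have $n_j\Sigma_j\preceq CL^{10}X_j^\top X_j$. Theorem 1 now gives the stated bound. The events of Step 2 fail with total probability at most $CJe^{-q}\le(\kappa pJ)^{-1}$. ∎

## Appendix D. Proof of Corollary 1

**(a)** We use Gaussian data splitting, as in Rasines and Young (2023). Given the response vector $Y_j$, draw independent standard normal vectors $z_1,\dots,z_m$, and let $\bar z$ be their average. The vectors $Y_j+\sqrt m(z_t-\bar z)$ are independent $N(X_jb_j,mI)$. Dividing them and $X_j$ by $\sqrt{mq}$ gives (S). Theorem 1 applies, and $mq\le CL^5$.

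**(b)** Condition on the designs and form the $m$ Gaussian copies above. Multiply each entry of each copy by an independent variable that equals $m$ with probability $1/m$ and $0$ otherwise. The means are unchanged. The errors have independent entries with sub-Gaussian norm at most $Cm^{3/2}$. Dividing by $Cm^{3/2}q^{1/2}$ therefore gives (S).

Run Algorithm 2 and truncate the fitted values to $[-1,1]$. The expected squared error, summed over all $nJ$ observations, is at most
$$Cm^3qL^{14}R+4nJ/(\kappa pJ)\le CL^{27}R .$$

We finish with a leave-one-out argument in the manner of Haussler, Littlestone and Warmuth (1994). To predict at a new $x_j$, substitute it for a uniformly chosen observation of population $j$, and set all $m$ of its multipliers to zero. Its response is then not needed. Let $\widehat f_j(x_j)$ be its truncated fitted value.

The error of this prediction is distributed as the error at a uniformly chosen observation of population $j$ in the original experiment, conditional on all its multipliers being zero. That event has probability $(1-1/m)^m\ge1/4$. Hence
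$$\sum_j\mathbb E\{\widehat f_j(x_j)-x_j^\top b_j\}^2\le4CL^{27}R/n,$$
and dividing by $J$ completes the proof. ∎
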